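# Sharp Subset Sizes for Constant-Factor Projective Matching with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for matching with outliers work on small subsets of the correspondences, either testing them for consistency or fitting candidate transformations to them. For projective maps from $p$ to $q$ dimensions, with errors measured in the target and positive depths required, the combinatorial dimension is $(p+1)(q+1)$. We determine how small the subsets can be when a constant factor may be lost. The answer does not depend on $q$.

For tests the size is exactly $2p+2$. In particular, if every six correspondences fit a homography within $\alpha$, then all of them fit one within $6\alpha$. For samples the size is exactly $2p+1$. With any fixed smaller size, every measurable solver can fail to gain a single inlier beyond its sample, on data with nearly collinear targets and a large extent. Thus five points give a worst-case guarantee for homographies and four do not. For uncalibrated camera pose the corresponding numbers are seven and six.

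## 1. Introduction

Estimating a projective map from hypothetical point correspondences is a basic step in image registration and camera resectioning. Some correspondences are wrong, so one looks for the largest subset that a single map fits within a given tolerance $\alpha$. Olsson, Enqvist and Kahl [16] showed that a min-max fit with $n$ parameters is determined by at most $n+1$ correspondences. They used this number in two ways. They verified optimality by feasibility tests on sets of size $n+1$, and they proposed samples of size $n+1$ for RANSAC, since minimal samples can miss the optimum.

Both uses become expensive as the size grows. A larger sample is less likely to be free of outliers, and a larger test leaves room for fewer disjoint tests. The bound $n+1$ cannot be lowered if exact answers are required (Proposition 5.13). However, the tolerance is usually a rough estimate of the noise level. We therefore ask: *how small can the tests and the samples be before every guarantee is lost?*

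In summary, our contribution is an exact answer for projective maps from $p$ to $q$ dimensions.

- **Tests.** If every $2p+2$ correspondences are consistent with tolerance $\alpha$, then all are consistent with tolerance $C\alpha$, where $C=\min\{q(p+1),(p+1)^2+1\}$ (Theorem 3.5).
- **Samples.** Given a lower bound on the depths, an explicit solver recovers all inliers, with tolerance $(p+2)\alpha$, from some sample of at most $2p+1$ of them (Theorem 4.8). If there are enough inliers, a sufficiently accurate min-max fit to $2p+1$ random inliers recovers a constant fraction of them in expectation, with the original tolerance (Theorem 4.10).
- **Sharpness.** Neither size can be reduced, whatever constant factor is allowed (Theorem 5.12).

| Problem | Minimal sample | Smallest sample with a guarantee | Smallest test with a guarantee | Combinatorial dimension |
|---|---|---|---|---|
| Homography | 4 | **5** | **6** | 9 |
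| Camera pose | 6 | **7** | **8** | 12 |
| General $p,q$ | $\lceil n/q\rceil$ | $\mathbf{2p+1}$ | $\mathbf{2p+2}$ | $n+1=(p+1)(q+1)$ |

The positive results need no assumption on the position of the points or the distribution of the noise. There are some limitations. The sizes are optimal, but we do not claim that the factors are. The fraction in Theorem 4.10 comes from Ramsey's theorem and is very small. The counterexamples have targets close to a line, so they do not contradict the good behaviour of minimal solvers on well-spread data. The paper is theoretical and reports no experiments.

### 1.1. Related Work

Exact methods for $m$ correspondences are governed by the number $n$ of parameters. The enumeration in [16] takes time $O(m^{n+2})$, which Enqvist et al. [7] improved to $O(m^{n+1})$. Outlier removal [17, 14] and tree search [5] work with the bases or support sets of the min-max problem. Approximation algorithms are known for linear regression with scalar residuals [8]. For camera pose, Aiger et al. [1] give an approximation whose running time depends on the tolerance and which assumes a non-degenerate viewing geometry.

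It is well known that RANSAC [9] may obtain a poor model from a minimal sample of inliers, and remedies have been proposed for noise [6] and for nearly degenerate data [10]. We are not aware of an earlier determination of the sample size needed for a worst-case guarantee.

The closest work, besides [16], is that of Zhang and Chin [18] on coresets for min-max triangulation. They obtain a factor $1+\varepsilon$ from a subset of the views. Our results differ in three respects. First, their subsets have at least as many elements as the combinatorial dimension, whereas we go below it. Second, we treat projective maps. Third, we prove matching lower bounds on the size.

Several tools are borrowed. Anchoring a transformation at a few extreme points, at the cost of a constant factor, is used for rigid motions in [12]. The maximal-volume choice of anchors is classical, see [13]. Our sampling arguments use the leave-one-out principle of [11]. The alternating sequence in Section 4.2 is inspired by the theorem of Bárány and Larman [2] on points in ellipsoids. Theorem 3.5 has the form of a finiteness principle in the sense of Brudnyi and Shvartsman [4]. Its main new step is a minimax argument that reconciles the different denominators produced by different tests.

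## 2. Problem Formulation

Let $p,q\ge1$, and let $H$ index $m$ correspondences $(x_i,y_i)$. The source points $x_i\in\mathbb R^{p+1}$ are written with last coordinate $1$, and $y_i\in\mathbb R^q$. A *transformation* is a pair $T=(A,c)$, where $A$ is a $q\times(p+1)$ matrix and $c$ belongs to the $p$-dimensional affine space
$$\mathcal C=\{c\in\mathbb R^{p+1}:c_{p+1}=1\}.$$
It acts by $T(x)=Ax/(c\cdot x)$, and $c\cdot x$ is called the *depth* of $x$. This is the normalization of [16]. It has $n=(p+1)(q+1)-1$ parameters and imposes no rank condition.

We call $i$ an *inlier* of $T$ with tolerance $\alpha$ if $c\cdot x_i>0$ and $\|T(x_i)-y_i\|\le\alpha$ in the Euclidean norm. Equivalently,
$$c\cdot x_i>0,\qquad \|Ax_i-(c\cdot x_i)y_i\|\le\alpha\,c\cdot x_i. \tag{1}$$
These conditions define a convex set of transformations.

A set $I\subseteq H$ is *$\alpha$-consistent* if all its elements are inliers of one transformation with tolerance $\alpha$. Let $\alpha^*(I)$ be the infimum of such $\alpha$, and let $M(\alpha)$ be the largest size of an $\alpha$-consistent set. Throughout,
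$$C=\min\{q(p+1),\ (p+1)^2+1\}.$$

**Example 2.1. Homography estimation.** Here $p=q=2$, so $n=8$ and $C=6$.

**Example 2.2. Camera pose.** For an uncalibrated camera $p=3$ and $q=2$, so $n=11$ and $C=8$.

## 3. Theory

We first eliminate the numerator $A$, which leaves a convex problem in the $p$ parameters of the denominator.

### 3.1. Frames

Suppose the vectors $x_j$, $j\in B$, are linearly independent. For $c\in\mathcal C$, let $A_B(c)$ be the matrix that maps $x_j$ to $(c\cdot x_j)y_j$ for $j\in B$ and vanishes on the orthogonal complement of their span. Put
$$R_{B,i}(c)=A_B(c)x_i-(c\cdot x_i)y_i .$$
This expression is linear in $c$ and vanishes for $i\in B$.

A *frame* of $I$ is a set $B\subseteq I$ whose source points form a linear basis of the span of $\{x_i:i\in I\}$. Hence $|B|\le p+1$. For $i\in I$ write $x_i=\sum_{j\in B}\lambda^B_{ij}x_j$, and define
$$E_{B,i}(c)=c\cdot x_i+\sum_{j\in B}|\lambda^B_{ij}|\,c\cdot x_j\quad(i\notin B),\qquad E_{B,i}(c)=0\quad(i\in B).$$

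**Lemma 3.3.** *Let $B$ be a frame of $I$ and let $i\in I$. If all elements of $B\cup\{i\}$ are inliers of $(A,c)$ with tolerance $\alpha$, then*
$$\|R_{B,i}(c)\|\le\alpha E_{B,i}(c). \tag{2}$$

*Proof.* Both sides vanish for $i\in B$. Otherwise write $Ax_k=(c\cdot x_k)y_k+f_k$, with $\|f_k\|\le\alpha\,c\cdot x_k$, for $k\in B\cup\{i\}$. Then
$$R_{B,i}(c)=\sum_{j\in B}\lambda^B_{ij}(Ax_j-f_j)-(Ax_i-f_i)=f_i-\sum_{j\in B}\lambda^B_{ij}f_j .$$
The triangle inequality gives (2). □

**Lemma 3.4.** *For any positive weights $w_i$, $i\in I$, there is a frame $B$ with $w_i|\lambda^B_{ij}|\le w_j$ for all $i\in I$ and $j\in B$.*

*Proof.* Choose $B$ to maximize the volume of the parallelepiped spanned by the vectors $w_jx_j$, $j\in B$. Replacing $j$ by $i$ multiplies this volume by $w_i|\lambda^B_{ij}|/w_j$. □

### 3.2. Main Theorem

Lemma 3.4 would bound the right side of (2) if the depths were known. The difficulty is that each test supplies its own depths, and these may differ by arbitrarily large factors. We therefore compute one denominator for every frame and then mix them.

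We need three classical facts.

- *Helly's theorem* [15]. If finitely many convex sets in $\mathbb R^k$ have no common point, then some $k+1$ or fewer of them have no common point.
- *The minimax theorem.* Let $G$ be a real matrix. Suppose that for every probability vector $w$, some entry of $Gw$ is nonnegative. Then there is a probability vector $\mu$ for which all entries of $\mu^TG$ are nonnegative.
- *The centroid inequality* [3]. A nonnegative affine function on a compact convex set of dimension $k$ is everywhere at most $k+1$ times its value at the centroid.

**Theorem 3.5.** *If every subset of $I$ with at most $2p+2$ elements is $\alpha$-consistent, then $I$ is $C\alpha$-consistent.*

*Proof.* The hypothesis is inherited by subsets, so suppose that $I$ is a counterexample of smallest size. Let $r\le p+1$ be the dimension of the span of its source points. Only the restriction of $A$ to this span matters, so the constraints (1) are convex sets in a space of dimension $qr+p$. By minimality and Helly's theorem, $|I|\le qr+p+1$. Hence
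$$|I|-r\le(q-1)r+p+1\le q(p+1). \tag{3}$$

*Step 1: one denominator for each frame.* Fix a frame $B$. For $i\in I$, let $K_i$ be the set of $c\in\mathcal C$ that satisfy (2) and give positive depth to all of $B\cup\{i\}$. These sets are convex.

Any $p+1$ indices, together with $B$, form a set of at most $2p+2$ correspondences. This set is $\alpha$-consistent, so by Lemma 3.3 the corresponding sets $K_i$ intersect. Helly's theorem in $\mathcal C$ now gives a point $c_B$ with
$$c_B\cdot x_i>0,\qquad\|R_{B,i}(c_B)\|\le\alpha E_{B,i}(c_B)\qquad\text{for all }i\in I. \tag{4}$$

*Step 2: a good frame for each choice of weights.* Let $w$ be a probability vector on $I$, and put $g=\sum_iw_ix_i$. We claim that some frame $B$ satisfies
$$\sum_{i\in I}w_iE_{B,i}(c_B)\le C\,c_B\cdot g. \tag{5}$$
There are finitely many frames, so by continuity we may assume that all $w_i>0$. We prove (5) separately for the two expressions in the definition of $C$.

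First take the frame given by Lemma 3.4 for the weights $w_i$. Then
$$\sum_iw_iE_{B,i}(c_B)\le\sum_{i\notin B}w_i\,c_B\cdot x_i+(|I|-r)\sum_{j\in B}w_j\,c_B\cdot x_j .$$
By (3), this is at most $q(p+1)\,c_B\cdot g$.

For the second expression, consider the points $c_B/(c_B\cdot g)$, as $B$ ranges over all frames. Their convex hull lies in the hyperplane $c\cdot g=1$, so it has dimension at most $p$. Let $c_0$ be its centroid. Each function $c\mapsto c\cdot x_j$ is positive on the hull, so the centroid inequality gives
$$c_B\cdot x_j\le(p+1)(c_B\cdot g)(c_0\cdot x_j)$$
for all frames $B$ and all $j\in I$. Now take the frame given by Lemma 3.4 for the weights $1/(c_0\cdot x_i)$. It satisfies $|\lambda^B_{ij}|\le(c_0\cdot x_i)/(c_0\cdot x_j)$, and therefore
$$\sum_iw_iE_{B,i}(c_B)\le c_B\cdot g+(c_0\cdot g)\sum_{j\in B}\frac{c_B\cdot x_j}{c_0\cdot x_j}\le\bigl(1+(p+1)^2\bigr)\,c_B\cdot g .$$
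This proves the claim.

*Step 3: mixing.* Apply the minimax theorem to the matrix with entries $C\,c_B\cdot x_i-E_{B,i}(c_B)$, whose rows are indexed by frames. By (5), there is a probability vector $\mu$ on the frames with
$$\sum_B\mu_BE_{B,i}(c_B)\le C\sum_B\mu_B\,c_B\cdot x_i\qquad\text{for all }i\in I .$$
Put $c=\sum_B\mu_Bc_B\in\mathcal C$ and $A=\sum_B\mu_BA_B(c_B)$. By (4), every $i\in I$ has positive depth and satisfies
$$\|Ax_i-(c\cdot x_i)y_i\|=\Bigl\|\sum_B\mu_BR_{B,i}(c_B)\Bigr\|\le C\alpha\,c\cdot x_i .$$
Thus $I$ is $C\alpha$-consistent, a contradiction. □

The proof works for any norm on $\mathbb R^q$.

### 3.3. A Reformulation

The theorem says that every set has a small approximate basis.

**Corollary 3.6.** *Every $I$ contains a set $S$ with $|S|\le2p+2$ and $\alpha^*(S)\le\alpha^*(I)\le C\alpha^*(S)$.*

*Proof.* Choose $S$ to maximize $\alpha^*(S)$ among subsets of at most $2p+2$ elements. Apply Theorem 3.5 with any $\alpha>\alpha^*(S)$, and let $\alpha$ decrease to $\alpha^*(S)$. □

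## 4. Algorithms

We treat the two stages of [16] in turn: generating candidates and verifying them.

### 4.1. Finding Candidates

The following solver interpolates at most $p+1$ correspondences and uses at most $p$ others to choose the denominator. Its parameter $\tau>0$ is a lower bound on the depths.

**Algorithm 4.7.** The input is a set $B$ with linearly independent source points and a set $J$ with $|J|\le p$.

- Minimize $\|c\|$ over $c\in\mathcal C$ subject to
$$c\cdot x_k\ge\tau\quad(k\in B\cup J),\qquad\|R_{B,i}(c)\|\le(p+2)\alpha\,c\cdot x_i\quad(i\in J).$$
- If this convex program is feasible, return $(A_B(c),c)$.

**Theorem 4.8.** *Let $I$ be a nonempty set of inliers of $(A^*,c^*)$ with tolerance $\alpha$, and suppose $0<\tau\le\min_{i\in I}c^*\cdot x_i$. Then there are a frame $B$ of $I$ and a set $J\subseteq I$ with $|J|\le p$ for which every element of $I$ is an inlier of the output, with tolerance $(p+2)\alpha$.*

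*Proof.* Choose $B$ by Lemma 3.4 with the weights $1/(c^*\cdot x_i)$. Then $|\lambda^B_{ij}|\,c^*\cdot x_j\le c^*\cdot x_i$, so Lemma 3.3 gives
$$\|R_{B,i}(c^*)\|\le(p+2)\alpha\,c^*\cdot x_i\qquad(i\in I).$$
Let $L_i$ be the feasible set of the program for $J=\{i\}$. The sets $L_i$, $i\in I$, are closed and convex, and they all contain $c^*$. Let $\hat c$ be the point of least norm in their intersection.

The convex set $O=\{c\in\mathcal C:\|c\|<\|\hat c\|\}$ misses this intersection. By Helly's theorem, some $p+1$ or fewer of the sets $O,L_i$ have no common point. One of them must be $O$. Let $J$ index the others.

For this $J$, the point $\hat c$ is feasible and no point of smaller norm is. The minimizer is unique, so it equals $\hat c$. Since $\hat c$ lies in every $L_i$, the output satisfies (1) with tolerance $(p+2)\alpha$ for all $i\in I$. □

Now run the solver on all pairs $(B,J)$ and count inliers. For sufficiently small $\tau$, this finds a transformation with at least $M(\alpha)$ inliers with tolerance $(p+2)\alpha$. Counting a convex program of fixed size as one operation, the time is $O(m^{2p+2})$. This is $O(m^6)$ for homographies and $O(m^8)$ for camera pose. The exact method of [7] takes $O(m^9)$ and $O(m^{12})$, respectively.

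The solver can also be used with random samples. Assume in addition that any $p+1$ source points are linearly independent and that $|I|\ge2p+2$. Draw disjoint sets $B$, $J$, $\{i\}$ of sizes $p+1$, $p$, $1$ uniformly from $I$, and apply the proof above to their union. Adding constraints that $\hat c$ satisfies does not change the output. Hence at least one of the $(2p+2)\binom{2p+1}{p}$ ways to split the union makes $i$ an inlier of the output. For homographies, a random five-point sample of inliers therefore captures a further random inlier, with tolerance $4\alpha$, with probability at least $1/60$.

### 4.2. RANSAC with the Min-Max Solver

The sample size $2p+1$ also suffices for the min-max solver of [16], with no increase in the tolerance. The solution on a small sample need not be unique, so we allow an arbitrary choice among nearly optimal fits. We need a standard consequence of Ramsey's theorem.

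**Lemma 4.9.** *For all $D\ge0$ and $\ell\ge1$ there is an $N$ with the following property. Every sequence of $N$ vectors in a real space of dimension at most $D$ has a subsequence of length $\ell$ along which, for every linear functional $f$, the statement $f(v)>0$ changes its truth value at most $\max\{D-1,0\}$ times.*

*Proof.* We use induction on $D$. The case $D=0$ is trivial. For $D\ge1$, regard the vectors as elements of $\mathbb R^D$ and colour each increasing $D$-tuple by the sign of its determinant. Ramsey's theorem gives an arbitrarily long subsequence with a single colour. If the sign is zero, this subsequence spans a space of dimension less than $D$, and the induction hypothesis applies.

Otherwise, suppose that $f$ gives $D$ changes. Choose vectors $v_0,\dots,v_D$, in order, on which $f$ is alternately positive and nonpositive. Apply $f$ to the identity
$$\sum_{k=0}^D(-1)^k\det(v_0,\dots,v_{k-1},v_{k+1},\dots,v_D)\,v_k=0 .$$
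The nonzero terms all have the same sign, and at least one term is nonzero. This is a contradiction. □

**Theorem 4.10.** *There are $\varepsilon,\kappa>0$ and an integer $N$, depending only on $p$ and $q$, such that the following holds for every $\alpha>0$. For each set $S$ of $2p+1$ correspondences, let $T_S$ be any transformation having all of $S$ as inliers with tolerance $\alpha^*(S)+\varepsilon\alpha$. Let $I$ be $\alpha$-consistent with $|I|\ge N$, and draw $S$ uniformly from $I$. Then the expected number of inliers of $T_S$ with tolerance $\alpha$ is at least $\kappa|I|$.*

*Proof.* Given $2p+2$ unit vectors in $\mathbb R^q$, some unit vector is orthogonal to none of them. By compactness, there are therefore a finite set $\mathcal U$ of unit vectors and a number $\gamma\in(0,1]$ with the following property. For any $2p+2$ vectors $F_k\in\mathbb R^q$, some $u\in\mathcal U$ satisfies $|u\cdot F_k|\ge\gamma\|F_k\|$ for all $k$. Put $\varepsilon=\gamma/5$, so that $\gamma(1-\varepsilon)\ge4\varepsilon$.

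We claim that, for a suitable $N\ge4p+3$, every $N$-element subset of $I$ contains a sample $S$ and a further element that is an inlier of $T_S$ with tolerance $\alpha$.

*Step 1: reducing the noise.* Let $T^*=(A^*,c^*)$ witness the consistency of $I$. Cover the ball of radius $\alpha$ by balls of radius $\varepsilon\alpha$. The number of balls needed depends only on $p$ and $q$. By the pigeonhole principle, we may pass to a large subset on which the errors $y_i-T^*(x_i)$ lie within $\varepsilon\alpha$ of one vector $e$. On this subset put
$$\hat x_i=\frac{x_i}{c^*\cdot x_i},\qquad Z=A^*+e\,c^{*T},\qquad z_i=Z\hat x_i .$$
Then $\|y_i-z_i\|\le\varepsilon\alpha$. Since $(Z,c^*)$ is a transformation, every sample $S$ from this subset has $\alpha^*(S)\le\varepsilon\alpha$.

*Step 2: lifting.* For $u\in\mathcal U$ define
$$v_i^u=\bigl(\hat x_i,\ (u\cdot z_i)\hat x_i\bigr)\in\mathbb R^{2p+2}.$$
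These vectors lie in a subspace of dimension $2p+1$, because
$$(Z^Tu)\cdot\hat x_i=u\cdot z_i=c^*\cdot\bigl((u\cdot z_i)\hat x_i\bigr).$$
Apply Lemma 4.9 once for each $u\in\mathcal U$. If $N$ is large enough, we obtain a sequence of $4p+3$ correspondences along which, for every $u$, every linear functional of $v_i^u$ gives at most $2p$ changes. Let $S$ consist of the $2p+1$ correspondences in even positions.

*Step 3: counting changes.* Write $T_S=(A,c)$, and put $F_i=A\hat x_i-(c\cdot\hat x_i)z_i$. For $i\in S$ we have
$$c\cdot\hat x_i>0,\qquad\|F_i\|\le3\varepsilon\alpha\,c\cdot\hat x_i .$$
Suppose that none of the $2p+2$ correspondences in odd positions is an inlier with tolerance $\alpha$. Each of them then satisfies
$$\|F_i\|\ge(1-\varepsilon)\alpha\,c\cdot\hat x_i ,$$
which is trivially true if its depth is nonpositive. Choose $u\in\mathcal U$ for these $2p+2$ vectors. Then $|u\cdot F_i|\ge4\varepsilon\alpha\,c\cdot\hat x_i$ at all odd positions.

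The two quantities
$$f_\pm(i)=4\varepsilon\alpha\,c\cdot\hat x_i\pm u\cdot F_i$$
are linear functionals of $v_i^u$. Both are positive at every even position, and at least one is nonpositive at every odd position. Together they therefore give at least $4p+2$ changes. Step 2 allows at most $4p$. This proves the claim.

*Step 4: averaging.* Draw an $N$-element subset of $I$, then a sample $S$ from it, and then one further element $i$ from it, all uniformly. By the claim, $i$ is an inlier of $T_S$ with probability at least $1/\bigl(N\binom N{2p+1}\bigr)$. The sample $S$ is uniform in $I$, and $i$ is uniform in $I\setminus S$. Since $|I\setminus S|\ge|I|/2$, we may take $\kappa=1/\bigl(2N\binom N{2p+1}\bigr)$. □

### 4.3. Optimality Verification

Theorem 3.5 shows that small tests are complete up to the factor $C$. Suppose that $M(C\alpha)<k$. Then every set of $k$ correspondences contains a set of at most $2p+2$ that fails the feasibility test with tolerance $\alpha$. Tests of that size alone therefore prove that $M(\alpha)<k$. There is also a version with disjoint tests.

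**Algorithm 4.11.** Start with $I=H$. While $I$ is not $C\alpha$-consistent:

- Find a subset of at most $n+1$ elements that is not $C\alpha$-consistent.
- Inside it, find a subset of at most $2p+2$ elements that is not $\alpha$-consistent, and remove this smaller subset from $I$.

The first subset exists by Helly's theorem. The second exists by Theorem 3.5, and it is found with a bounded number of tests. If the algorithm stops after $k$ removals, then
$$M(\alpha)\le m-k,\qquad M(C\alpha)\ge m-(2p+2)k .$$
The first inequality holds because the removed sets are disjoint and each is inconsistent with tolerance $\alpha$. Thus at most $2p+2$ correspondences are discarded for each certified outlier, compared with $n+1$ when whole bases are removed. The price is the larger tolerance of the final fit.

## 5. Counterexamples

Both lower bounds come from one observation. If the targets lie close to a line, only one target coordinate carries information, and that coordinate has $2p+1$ parameters.

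By a *solver of size $s$* we mean a Borel measurable rule that returns a bounded number of transformations for each sample of $s$ correspondences. It may depend on $\alpha$ and on all source points, but it sees only the targets in its sample.

**Theorem 5.12.** *Let $m\ge2p+2$, $\alpha>0$ and $K\ge1$.*

*(a) There are $m$ correspondences such that every $2p+1$ of them are $0$-consistent, while no $2p+2$ of them are $K\alpha$-consistent.*

*(b) For every solver of size $s\le2p$, there is an $\alpha$-consistent set of $m$ correspondences on which no returned transformation has an inlier outside its own sample, even with tolerance $K\alpha$.*

*Proof.* Choose distinct positive numbers $t_1,\dots,t_m$, and put
$$x(t)=(t,t^3,\dots,t^{2p-1},1),\qquad x_i=x(t_i).$$
For $\theta=(a,c)\in\mathbb R^{p+1}\times\mathcal C$ define
$$h_\theta(t)=\frac{a\cdot x(t)}{c\cdot x(t)} .$$
Let $\theta_0$ be given by $a=(1,0,\dots,0)$ and $c=(0,\dots,0,1)$, so that $h_{\theta_0}(t)=t$. The $2p+1$ partial derivatives of $h_\theta(t)$ at $\theta_0$ are
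$$1,\ t,\ t^3,\dots,t^{2p-1}\qquad\text{and}\qquad-t^2,\ -t^4,\dots,-t^{2p}.$$

For every set $U$ of $2p+1$ indices, the Jacobian of $\Phi_U(\theta)=(h_\theta(t_i))_{i\in U}$ at $\theta_0$ is thus a Vandermonde matrix, up to signs and the order of the columns. Hence there is a bounded open neighbourhood $\Theta$ of $\theta_0$ with two properties. All depths are positive on $\Theta$. Every $\Phi_U$ is a diffeomorphism from $\Theta$ onto a bounded open set, with Jacobian determinant bounded away from zero.

(a) Let $\eta\in\mathbb R^m$. For a set $W$ of $2p+2$ indices, let $Q_W(\eta)$ be the square matrix with rows $(x_i,-\eta_ix_i)$, $i\in W$. We first show that $\det Q_W$ is a nonzero polynomial in $\eta$.

Take $\eta_i=t_i$ for all but one index $k\in W$, and $\eta_k=t_k+1$. Let $(a,c)\in\mathbb R^{2p+2}$ be a null vector. The polynomial
$$a\cdot x(t)-t\,c\cdot x(t)$$
has degree at most $2p$ and has $2p+1$ roots, so it vanishes identically. Its coefficients of $t^2,\dots,t^{2p}$ give $c_1=\dots=c_p=0$. Row $k$ then gives $c_{p+1}=0$, and hence $a=0$.

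We can therefore choose $\eta$ arbitrarily close to $(t_1,\dots,t_m)$ with every $Q_W(\eta)$ invertible. If it is close enough, its restriction to each $U$ lies in $\Phi_U(\Theta)$. With targets $y_i=(\eta_i,0,\dots,0)$, every $2p+1$ correspondences are then fitted exactly.

Suppose that $W$ is fitted by $(A,c)$ with tolerance $\beta$, and let $a$ be the first row of $A$. By (1),
$$\|Q_W(\eta)(a,c)\|\le\beta\Bigl(\sum_{i\in W}\|x_i\|^2\Bigr)^{1/2}\|(a,c)\| .$$
Since $Q_W(\eta)$ is invertible and $c\ne0$, the tolerance $\beta$ is bounded below by a positive number. Scaling the targets makes this number larger than $K\alpha$ for every $W$.

(b) Fix any vectors $\xi_i\in\mathbb R^{q-1}$ of norm less than $\alpha$. For $\theta\in\Theta$ and $\Lambda>0$, take the targets
$$y_i=(\Lambda h_\theta(t_i),\ \xi_i).$$
The transformation with first coordinate $\Lambda h_\theta$ and other coordinates zero has all errors less than $\alpha$. So the whole set is $\alpha$-consistent.

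Fix a sample $S$, one of the transformations returned for it, and an index $i\notin S$. Choose a set $U\supseteq S\cup\{i\}$ of size $2p+1$. If $i$ is an inlier with tolerance $K\alpha$, then $h_\theta(t_i)$ lies in an interval of length $2K\alpha/\Lambda$ that is determined by the values $h_\theta(t_j)$, $j\in S$. By Fubini's theorem in the coordinates $\Phi_U$, the set of such $\theta$ has measure $O(1/\Lambda)$.

The number of choices of $S$, transformation and $i$ is bounded independently of $\Lambda$. For large $\Lambda$, these sets therefore do not cover $\Theta$. Any remaining $\theta$ gives the required instance. □

In (b) the vectors $\xi_i$ are arbitrary, so the targets need not be exactly collinear. The true transformation can also be perturbed to have full rank. For homographies, the example is a plane seen almost edge-on in an image that is large compared with the tolerance.

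Finally, the factor in Theorem 3.5 cannot be removed for any test size below $n+1$. This fact is probably folklore, and we include a proof for completeness.

**Proposition 5.13.** *There is a set $I$ of $n+1$ correspondences with $\alpha^*(I)=1$ and $\alpha^*(S)<1$ for every proper subset $S$.*

*Proof.* Let $T_0=(A_0,c_0)$ have $c_0=(0,\dots,0,1)$, and suppose that $T_0$ is not constant. For a source point $x$ and $u\in\mathbb R^q$, let $g(x,u)\in\mathbb R^n$ be the gradient of $u\cdot T(x)$ with respect to the parameters at $T_0$.

A direction $(\delta A,\delta c)$ orthogonal to all these gradients satisfies $\delta A\,x=(\delta c\cdot x)A_0x$ for all source points $x$. The quadratic terms force $\delta c=0$, and then $\delta A=0$. So the polynomial map $g$ has its image in no hyperplane through the origin, and hence in no finite union of such hyperplanes.

We can therefore choose $n+1$ gradients $g_i=g(x_i,u_i)$ of which any $n$ are independent. Rescale the $u_i$ to unit length, and change their signs so that $\sum_ia_ig_i=0$ with all $a_i>0$. Put $y_i=T_0(x_i)-u_i$. At $T_0$ every error equals $1$, and the $i$th error has gradient $g_i$. Any $n$ of the errors can be decreased simultaneously.

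Suppose some $T$ with positive depths had all $n+1$ errors below $1$. Along the segment from $T_0$ to $T$, each function $u_i\cdot(T(x_i)-y_i)$ is a ratio of affine functions with positive denominator. It goes from $1$ to a smaller value, so its derivative at $T_0$ is negative. This contradicts $\sum_ia_ig_i=0$. □

## 6. Conclusions

Exact consistency for projective maps is governed by subsets of size $(p+1)(q+1)$. When a constant factor may be lost, the right sizes are $2p+2$ for tests and $2p+1$ for samples, and both are best possible. For homographies and uncalibrated camera pose, one point more than the minimal sample separates having no worst-case guarantee from having a constant-factor one.

Two quantitative questions remain open: the best factor in Theorem 3.5, which for homographies is greater than $1$ and at most $6$, and the best fraction in Theorem 4.10.
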